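# Bivariate Projection Pursuit Runs Tests That Are Asymptotically Exact under Logarithmic Moment Conditions, in Retrospective and Group Sequential Studies

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A univariate two-sample rank statistic can be extended to vectors by maximizing it over all linear projections. Vexler, Gurevich and Zou (2021) proposed calibrating such a maximum with normal data, on the grounds that it is distribution-free. In finite samples this is not so. We construct bivariate examples that show how much of the proposal can be kept. For comparable sample sizes, the smallest number of runs over all projections has, after normalization, the same Gumbel null limit for every density $f$ under which $\log^+f(Z)$ and $\log^+\|Z\|$ have finite means. Its normal-based critical values are, moreover, asymptotically valid uniformly over all atomless distributions. Both statements extend to group sequential designs with a fixed number of equal groups. A long-window version is asymptotically exact under the same moment conditions. With a suitable window, it detects bounded perturbations of fixed shape that shrink at any prescribed rate slower than the parametric one. Finally, a compactly supported density just outside our condition makes the Type I error rate of the runs test as small as desired along a subsequence of sample sizes.

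## 1. Introduction

Suppose that two biomarkers are recorded for $n$ cases and $m$ controls, and let $N=n+m$. The groups may differ in a linear combination of the markers although they agree in each marker separately. An investigator may therefore compute a univariate rank statistic for every combination and report the most significant value. It would be convenient to refer this value to one table, whatever the distribution of the markers.

Vexler, Gurevich and Zou (2021) developed this strategy for the density-based empirical likelihood (DBEL) ratio. They argued that the maximized statistic is exact, and tabulated bivariate critical values from normal samples for retrospective and group sequential studies. Their argument applies the probability integral transform to each projection. That transform changes with the direction, so it determines the law of each projected statistic but not the law of their maximum.

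Other maxima over projections are calibrated by resampling. Præstgaard (1995) treats Kolmogorov–Smirnov statistics in this way, and Zhou, Zheng and Zhang (2017) treat smooth statistics.

Fixed critical values are available for tests built on other principles. The spanning tree runs test of Friedman and Rafsky (1979) is asymptotically distribution-free (Henze and Penrose, 1999). The matching test of Rosenbaum (2005) and the optimal transport tests of Deb and Sen (2023) are exactly so. None of these searches over projections.

The closest precedent for our construction is the one-sample bivariate sign test of Hodges (1955). It maximizes over lines through a known center, and it is distribution-free because a rotating line passes each observation once. The two-sample problem has no such center. We know of no earlier consistent two-sample test that maximizes a rank statistic over all projections and has been shown to be even asymptotically distribution-free.

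The aim of this paper is to construct such tests in the plane and to locate the limits of their exactness. The main example is the runs statistic of Wald and Wolfowitz (1940). In place of Hodges' observation we use the fact that, during a half turn of the direction, every pair of observations changes order exactly once (Cover, 1967; Goodman and Pollack, 1980). We show that the runs statistic decorrelates at a universal rate per change of order. The data distribution determines which directions contribute most to the maximum, but it has no effect on their total contribution.

Section 2 records the finite-sample obstacle and defines the statistics. Section 3 gives their power and the main result, Proposition 3. Section 4 treats group sequential testing. Section 5 shows that our condition on the density cannot be relaxed from $o(\cdot)$ to $O(\cdot)$ for the runs test. Section 6 concludes. All proofs are in the supplementary materials.

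## 2. Method

We observe independent samples of sizes $n$ and $m$ from distributions $F_X$ and $F_Y$ on $R^2$, and test $H_0:F_X=F_Y=F$. Maxima over projections are taken over directions that produce no ties.

The first proposition is an elementary consequence of the known fact that the number of linearly separable subsets of a given size depends on the point configuration. It explains why our positive results are asymptotic.

**Proposition 1.** Let $n,m\ge2$. Suppose a univariate two-sample rank statistic attains its largest value only when the samples are completely separated. Then the null law of its maximum over all projections is not the same for all absolutely continuous $F$ on $R^2$.

This covers the Kolmogorov–Smirnov statistic and minus the number of runs. It also covers the DBEL ratio, since an observation placed between two members of the other sample enlarges a spacing for every window size.

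### 2.1 Development of the test statistic

List the pooled observations in random order as $Z_1,\dots,Z_N$. Put $\xi_i=\sqrt{m/n}$ if $Z_i$ belongs to the first sample, and $\xi_i=-\sqrt{n/m}$ otherwise. Throughout, $n/N\to\lambda\in(0,1)$.

Let $\mathbf u_\theta=(\cos\theta,\sin\theta)^T$ and fix an integer window $w$. The graph $G_\theta$ joins $i$ and $j$ when the ranks of $\mathbf u_\theta^TZ_i$ and $\mathbf u_\theta^TZ_j$ differ by at most $w$. It has $J=wN-w(w+1)/2$ edges. Define
$$U(\theta)=J^{-1/2}\sum_{\{i,j\}\in G_\theta}\xi_i\xi_j,\qquad T=\max_{0\le\theta<\pi}U(\theta).$$
Thus $U(\theta)$ is a rank analogue of the nearest neighbor count of Schilling (1986), and $T$ is affine invariant.

We write $k=N/w$ and consider two regimes, each with its own constant $\Lambda$:

- **(R)** $w=1$ and $\Lambda=N$;
- **(L)** $\log^6N\le w=o(N)$ and $\Lambda=N/(2w)$.

In regime (R), if $R(\theta)$ is the number of runs in the projected labels, then uniformly in $\theta$,
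$$U(\theta)=\frac{2nm/N-R(\theta)}{2nmN^{-3/2}}+O(N^{-1/2}).$$
So $T$ is the standardized minimum number of runs, up to an error that affects none of our results. Regime (L) includes the window lengths used in the DBEL ratio.

Call the pooled sample *generic* if the $\binom N2$ segments joining its points have distinct directions. As $\theta$ runs from $0$ to $\pi$, the ordering of a generic sample changes by exactly $\binom N2$ adjacent transpositions, which we call *swaps*. Each swap removes at most two edges of $G_\theta$. Hence, if $s(\theta,\theta')$ counts the swaps between two directions,
$$r(\theta,\theta'):=\frac{|G_\theta\cap G_{\theta'}|}{J}\ \ge\ \Big(1-\frac{2s(\theta,\theta')}{J}\Big)_+ .\tag{1}$$
Since each swap changes at most four terms of $U$, sorting the swaps computes $T$ in $O(N^2\log N)$ operations.

## 3. The test based on samples of fixed sizes

Let $\varphi$ be the standard normal density, let $\alpha\in(0,1)$, and put $x=-\log(1-\alpha)$. We reject $H_0$ when $T>c_N$, where
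$$c_N\to\infty,\qquad \Lambda\,c_N\,\varphi(c_N)\to x.\tag{2}$$
In particular, $c_N^2\sim2\log k$.

**Proposition 2.** In regimes (R) and (L), $\Pr(T>c_N)\to1$ in each of the following cases.

(a) $F_X\ne F_Y$ are fixed and absolutely continuous.

(b) The two densities are $f\{1+(m/N)\epsilon_Ng\}$ and $f\{1-(n/N)\epsilon_Ng\}$. Here $f$ is a fixed density, $g$ is a fixed bounded function with $\int gf=0<\int g^2f$, and $\epsilon_N\to0$ with $N\epsilon_N^2/\sqrt{k\log k}\to\infty$.

Given any $\epsilon_N\to0$ with $N\epsilon_N^2\to\infty$, a window with $k\sim\min(N\epsilon_N^2,\sqrt N)$ belongs to regime (L) and satisfies the condition in (b).

### 3.1. Null distribution

For $Z$ with density $f$, we use the condition
$$\beta(M):=\Pr\{f(Z)>M\ \text{or}\ \|Z\|>M\}=o(1/\log M),\qquad M\to\infty.\tag{A}$$
It holds whenever $\mathrm E\log^+f(Z)$ and $\mathrm E\log^+\|Z\|$ are finite. It requires no smoothness, and it allows Cauchy tails.

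**Proposition 3.** Let $H_0$ hold and let $c_N$ satisfy (2).

(a) In regimes (R) and (L), if $F$ has a density satisfying (A), then $\Pr_F(T>c_N)\to\alpha$. Equivalently, for all real $y$,
$$\Pr{}_F\Big\{\sqrt{2\log\Lambda}\;T-2\log\Lambda-\tfrac12\log\log\Lambda+\tfrac12\log\pi\le y\Big\}\to\exp(-e^{-y}).$$

(b) In regime (R), $\sup_F\Pr_F(T>c_N)\to\alpha$, where the supremum is over all atomless distributions on $R^2$. In regime (L), the upper limit of this supremum is at most $1-(1-\alpha)^2$.

Let $C_\alpha$ be the $(1-\alpha)$-quantile of $T$ under $N(0,I_2)$, which is the calibration proposed by Vexler et al. (2021). The normal density satisfies (A), so part (a) shows that $C_\alpha$ satisfies (2). One normal-based table is therefore asymptotically exact for every density satisfying (A). By part (b), the normal law is also asymptotically least favorable for the runs test among all atomless laws.

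## 4. The group sequential test

Fix the number of groups $K$, and let each group supply $m$ observations from each population. Let $T_j$ be the statistic with $w=1$ computed from the first $j$ groups. The procedure stops and rejects at the first $j\le K$ with $T_j>c_{j,m}$, where, as $m\to\infty$,
$$c_{j,m}\to\infty,\qquad 2jm\,c_{j,m}\varphi(c_{j,m})\to x_j>0,\qquad \sum_{j=1}^Kx_j=-\log(1-\alpha).$$
By Proposition 2(a), it is consistent against fixed absolutely continuous alternatives.

### 4.1. Null distribution

**Proposition 4.** Under $H_0$, the rejection probability tends to $\alpha$ for every density satisfying (A). Its supremum over all atomless distributions on $R^2$ also tends to $\alpha$.

Under (A), the normalized $T_1,\dots,T_K$ are thus asymptotically independent, although they are computed from nested samples.

## 5. An example at the boundary of condition (A)

Asymptotic exactness of the runs test does not extend to all densities.

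**Proposition 5.** Let $w=1$ and $n=m$, and let $c_N$ satisfy (2). For every $\varepsilon>0$ there is a compactly supported density with $\beta(M)=O(1/\log M)$ for which, under $H_0$,
$$\liminf_{N\to\infty}\Pr(T>c_N)<\varepsilon.$$

In this example, a fraction of order $1/\log N$ of the observations form very close pairs. Most of these pairs are adjacent in any given projection, which correlates all directions enough to change the limit.

## 6. Concluding Remarks

Normal calibration of a maximum over projections is not exact in finite samples for the usual rank statistics. For the bivariate runs statistic, it is asymptotically valid uniformly over atomless laws and asymptotically exact under (A). The $o(\cdot)$ in (A) cannot be replaced by $O(\cdot)$. Long windows keep asymptotic exactness under (A) and bring the detection rate arbitrarily close to $N^{-1/2}$.

These results do not justify the published tables for the DBEL ratio itself. We give no convergence rate or simulation evidence, and we do not treat windows between the two regimes. In three or more dimensions the orderings no longer form a single cycle, and we leave that case open.

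## Supplementary Materials

Put $\ell=\log k$ and $\delta=\ell^{-2/3}$. Since $\delta c_N\to0$, the sequences $c_N\pm2\delta$ also satisfy (2). The letter $C$ denotes constants that do not depend on $N$. Under $H_0$ the labels are uniformly allocated and independent of the points. Besides standard moment and concentration inequalities, we use three published results.

**(F1)** Let $S$ be the stationary standard Gaussian process with correlation $(1-|t|)_+$. If $L,c\to\infty$ and $Lc\varphi(c)\to x\in(0,\infty)$, then $\Pr(\max_{[0,L]}S\le c)\to e^{-x}$. The same limit holds for the maximum over an equally spaced grid of mesh $o(1/\log L)$. See Pickands (1969), Leadbetter, Lindgren and Rootzén (1983, Chapter 12) and Piterbarg (2004).

**(F2)** Let $\zeta,\zeta'$ be Gaussian vectors with standard marginals and nonnegative correlations $\rho_{ab},\rho'_{ab}$. With inequalities read coordinatewise,
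$$\Pr(\zeta\le c)-\Pr(\zeta'\le c)\le\frac1{2\pi}\sum_{a<b:\ \rho_{ab}>\rho'_{ab}}\frac{\rho_{ab}-\rho'_{ab}}{\sqrt{1-\rho_{ab}^2}}\exp\Big\{-\frac{c_a^2+c_b^2}{2(1+\rho_{ab})}\Big\}$$
(Leadbetter et al., 1983, Theorem 4.2.1). An empty sum gives Slepian's inequality.

**(F3)** For independent, centered, uniformly bounded $\eta_i$ and $q\ge2$, the Hanson–Wright inequality gives $\|\eta^TA\eta-\mathrm E\eta^TA\eta\|_q\le Cq\|A\|_F$ (Rudelson and Vershynin, 2013).

### Proof of Proposition 1.

The largest value is attained exactly when a line separates the samples. Suppose this has the same probability $p_0$ for all absolutely continuous $F$.

Take $N$ points with no three collinear, and let $a$ be the number of their separable $n$-subsets. Mix the uniform laws on small discs around these points with weights $p_1,\dots,p_N$. The separation probability is a homogeneous polynomial of degree $N$ in the weights, so it equals $p_0(\sum p_i)^N$. Comparing coefficients of $p_1\cdots p_N$ gives $a=p_0\binom Nn$.

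Assume $n\le m$. Points in convex position have $a=N$. Now take a regular $(N-1)$-gon and a generic point near its center. There are $N-1$ separable $n$-subsets that omit the inner point. The number that contain it is $N-1$, $n$ or $0$, according as $m=n$, $m=n+1$ or $m>n+1$. In each case $a\ne N$, a contradiction. ∎

### Two lemmas on random labels.

In both lemmas the points are fixed and generic, and the labels are uniformly allocated. All bounds are uniform in the points.

We repeatedly use the following *splitting*. Divide the indices into three nearly equal parts. Any sum over pairs is then a sum of three sums, each involving at most $3N/4$ indices.

**Lemma A.1.** (a) Arrange symbols of at most three types uniformly at random in $N$ places. The joint law of any $3N/4$ or fewer places is at most $C$ times the iid law with the same type proportions.

(b) $\max\{|U(\theta)-U(\theta')|:s(\theta,\theta')\le2J/\ell^4\}=O_P(1/\ell)$.

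**Proof.** (a) Let $N_t$ be the type counts, and suppose $b\ge N/4$ places are left out, requiring counts $b_t$. Write $p_\mu$ for the Poisson mass function with mean $\mu$. The density ratio is
$$\frac{p_N(N)}{p_b(b)}\prod_t\frac{p_{bN_t/N}(b_t)}{p_{N_t}(N_t)}.$$
It is bounded because $\max_jp_\mu(j)\asymp(1+\mu)^{-1/2}$.

(b) Let $U_0,U_1,\dots$ be the values on successive orderings. By splitting, part (a), (F3) and (1), we have $\|U_a-U_b\|_q\le Cq(|a-b|/J)^{1/2}$. For $q\ge4$, dyadic chaining bounds the $L^q$ norm of the oscillation over a block of $s$ swaps by
$$Cq(s/J)^{1/2}\sum_{j\ge0}2^{j/q-j/2}\le Cq(s/J)^{1/2}.$$
Take $s=\lceil2J/\ell^4\rceil$ and $q=\ell$. There are at most $k^2$ blocks, so maximizing over them costs a factor $k^{2/q}=e^2$. ∎

The next lemma is of the type proved by Koike (2019). We give a direct proof, using the smooth maximum and interpolation as in Chernozhukov, Chetverikov and Kato (2013).

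**Lemma A.2.** Let $\Theta$ contain at most $k^2$ tie-free directions. Let $\zeta$ be a Gaussian vector on $\Theta$ with standard marginals, whose correlations $\Sigma$ differ from $r$ by at most $\ell^{-5/2}$. Uniformly in the threshold vector $c$,
$$\Pr(\zeta\le c-\delta)-o(1)\le\Pr(U\le c\ \text{on }\Theta)\le\Pr(\zeta\le c+\delta)+o(1).$$

**Proof.** *Step 1: independent labels.* Draw $n'\sim\mathrm{Bin}(N,n/N)$ and an independent uniform permutation. Let $\xi$ and $\eta$ give the first-sample label to its first $n$ and $n'$ indices, respectively. The $\eta_i$ are iid and bounded, with mean $0$ and variance $1$. Let $U'$ be $U$ computed from $\eta$.

Condition on $n'$ with $|n'-n|\le B\sqrt N$. By splitting and Lemma A.1(a), moments of $U'-U$ may be bounded as if the pairs $(\xi_i,\eta_i)$ were iid, summing over a subgraph of $G_\theta$.

In that iid model, $\mathrm E\xi_i=0$ and $\mu=\mathrm E\eta_i=O(N^{-1/2})$. Put $\bar\eta_i=\eta_i-\mu$ and $d_i=\bar\eta_i-\xi_i$. For each fixed $q$, $\|\sum d_i^2\|_q=O(\sqrt N)$. For $i<j$,
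$$\eta_i\eta_j-\xi_i\xi_j=d_i\bar\eta_j+\xi_id_j+\mu(\bar\eta_i+\bar\eta_j)+\mu^2.$$
Sum over the edges and divide by $\sqrt J$.

The second term gives the martingale $\sum_jd_jH_j$, where $H_j$ is $J^{-1/2}$ times a sum of at most $2w$ earlier $\xi_i$. By Hoeffding's inequality, $\|\max_j|H_j|\|_{2q}=O(\sqrt{\log N/N})$. Burkholder's inequality then bounds its $L^q$ norm by $O(N^{-1/4}\sqrt{\log N})$. The first term is treated in reverse order. The last two terms contribute $O(k^{-1/2})$.

Thus $\|U'(\theta)-U(\theta)\|_{20}=O(k^{-1/5})$ conditionally on $n'$. As $B$ is arbitrary, $\max_\Theta|U'-U|=O_P(k^{-1/10})$.

*Step 2: interpolation.* Let $A_\theta$ be $J^{-1/2}$ times the adjacency matrix of $G_\theta$, and put $L_{\theta i}=(A_\theta\eta)_i$. Then $U'(\theta)=\frac12\sum_i\eta_iL_{\theta i}$. Neither $L_{\theta i}$ nor $U'(\theta)-\eta_iL_{\theta i}$ involves $\eta_i$.

Put $\Gamma_{\theta\theta'}=\frac12\eta^TA_\theta A_{\theta'}\eta$, whose mean is $r(\theta,\theta')$. For a smooth $\psi$, let $M_j$ bound the sum of the absolute values of its $j$th order partial derivatives. Differentiate $\mathrm E\psi(\sqrt tU'+\sqrt{1-t}\,\zeta)$ in $t$, with $\zeta$ independent of $\eta$. Gaussian integration by parts in $\zeta$, and Taylor expansion in each $\eta_i$, give
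$$|\mathrm E\psi(U')-\mathrm E\psi(\zeta)|\le CM_2\,\mathrm E\max|\Gamma-\Sigma|+CM_3\sum_i\mathrm E\max_\theta|L_{\theta i}|^3.$$

We have $\|A_\theta\|_{op}\le Ck^{-1/2}$ and $\|A_\theta\|_F=\sqrt2$. By (F3), the first expectation is at most $\ell^{-5/2}+C\ell k^{-1/2}$. By Hoeffding's inequality, the sum over $i$ is $O(\ell^{3/2}N^{-1/2})$.

Take for $\psi(y)$ a smooth step of width $\delta/4$ applied to $b^{-1}\log\sum_\theta e^{b(y_\theta-c_\theta)}$, with $b=8\ell/\delta$. This quantity is within $\delta/4$ of $\max_\theta(y_\theta-c_\theta)$. Also, $M_2=O(b/\delta)=O(\ell^{7/3})$ and $M_3=O(b^2/\delta)=O(\ell^4)$. Both error terms tend to zero. Placing the step on either side of zero and using Step 1 proves the lemma. ∎

### Proof of Proposition 2.

(b) First let each observation belong to the first sample independently with probability $n/N$. The pooled density is then $f$, and $\mathrm E(\xi_i\mid Z_i)=\sigma\epsilon_Ng(Z_i)$, where $\sigma^2=nm/N^2$.

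By the Cramér–Wold theorem, there is a $\theta$ for which $\bar g_i=\mathrm E\{g(Z_i)\mid\mathbf u_\theta^TZ_i\}$ has $\mathrm E\bar g_i^2>0$. In probability,
$$J^{-1}\sum_{G_\theta}\bar g_i\bar g_j\to\mathrm E\bar g_1^2.$$
This is clear when $\bar g_i$ is a continuous function on $[0,1]$ of the probability integral transform of the projection, since $w=o(N)$. The general case follows by $L^1$ approximation, because all degrees are at most $2w$.

Given the projections, the labels are independent. The conditional mean of $U(\theta)$ is therefore of exact order $\sqrt J\epsilon_N^2\asymp N\epsilon_N^2/\sqrt k$. Each of the three parts of the centered remainder has conditional variance $O(1+w\epsilon_N^2)=O(1+N\epsilon_N^2/k)$.

Now condition on the first sample having size $n$, an event of probability of order $N^{-1/2}$. Given all projections and at most $3N/4$ labels, this event has probability $O(N^{-1/2})$, since the remaining labels have variances bounded away from zero. So conditioning multiplies the law of those variables by a bounded density, and the preceding bounds in probability remain valid. They give $U(\theta)/\sqrt\ell\to\infty$.

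(a) Use the independent allocation with probability $\lambda$, and put $f=\lambda f_X+(1-\lambda)f_Y$, $g=(f_X-f_Y)/f$ and $\epsilon_N=1$. The same calculation shows that $U(\theta)/\sqrt J$ has a positive limit. To restore the prescribed sizes, replace $o_P(N)$ observations and change the two label values by $o(1)$. Each replacement alters $O(w)$ edges, so the limit is unchanged. ∎

### Proof of Proposition 3.

**The uniform bound in (b).** Condition on the points, which are distinct. Every tie-free ordering survives a small perturbation, so we may assume that they are generic.

Let $\Theta$ represent every $\lceil J/\ell^4\rceil$th ordering, and let $\zeta$ have correlation $r$. By Lemmas A.1(b) and A.2, then (1) and Slepian's inequality,
$$\Pr(T\le c_N)\ge\Pr(\max\zeta\le c_N-2\delta)-o(1)\ge\Pr\Big(\max_{[0,\,N(N-1)/J]}S\le c_N-2\delta\Big)-o(1).$$
Here $N(N-1)/J=\Lambda$ in regime (R), and $N(N-1)/J\sim2\Lambda$ in regime (L). Now (F1) gives the upper bounds in (b). The matching lower bound in regime (R) will follow from (a).

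**The correlation function.** From now on, $F$ has a density $f$. Define the population rank $Q_\theta(z)=\Pr(\mathbf u_\theta^TZ\le\mathbf u_\theta^Tz)$, so that $Q_\theta(Z)$ is uniform. Let $\tau(\theta)$ be the probability that two independent observations swap in $[0,\theta]$. Then
$$\tau(\pi)=1,\qquad \mathrm E|Q_\theta(Z)-Q_{\theta'}(Z)|\le|\tau(\theta)-\tau(\theta')|.\tag{A.1}$$
We also write $\tau$ for the corresponding measure on $[0,\pi]$.

Put $h=1/k$ and $D_\theta=Q_\theta(Z_2)-Q_\theta(Z_1)$. Define
$$\rho_N(\theta,\theta')=\begin{cases}\mathrm E\,r(\theta,\theta')&\text{in regime (R)},\\ \Pr(|D_{\theta'}|\le h\mid|D_\theta|\le h)&\text{in regime (L)}.\end{cases}$$
This is a nonnegative correlation function. Moreover, $1-\rho_N$ is a normalized measure of a symmetric difference, so it satisfies the triangle inequality.

**Lemma A.3.** (a) On any deterministic set of at most $k^2$ directions, $\max|r-\rho_N|=O_P(\ell^{-3})$.

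(b) $1-\rho_N(\theta,\theta')\le16\Lambda|\tau(\theta)-\tau(\theta')|$.

(c) For all $M\ge1$,
$$\rho_N(\theta,\theta')\le C\Big\{\beta(M)+\frac1M+\frac{M^7}{k|\sin(\theta-\theta')|}+\ell^{-3}\Big\}.$$

**Proof.** (a) Replacing one point changes $r$ by $O(1/N)$. The bounded differences inequality gives $\max|r-\mathrm Er|=O_P(\sqrt{\ell/N})$.

In regime (L), let $B$ be the $w$th order statistic of $N-2$ uniforms. Given $|D_\theta|=y$, the pair $\{1,2\}$ is an edge with probability $\Pr(B>y)$. So the events $\{\{1,2\}\in G_\theta\}$ and $\{|D_\theta|\le h\}$ differ with probability at most $2\mathrm E|B-h|\le Ch/\sqrt w$. Hence $|\mathrm Er-\rho_N|\le C/\sqrt w\le C\ell^{-3}$.

(b) In regime (R), take expectations in (1). In regime (L), put $d_i=|Q_{\theta'}(Z_i)-Q_\theta(Z_i)|$. The event $|D_\theta|\le h<|D_{\theta'}|$ implies $h-2d_i<|D_\theta|\le h$ for $i=1$ or $2$. Conditioning on $Z_i$ bounds its probability by $8\mathrm Ed_1$. Now use (A.1) and $\Pr(|D_\theta|\le h)\ge h$.

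(c) Let $F_\theta$ be the distribution function of $\mathbf u_\theta^TZ$. The interval $\{s\in[-M,M]:|F_\theta(s)-Q_\theta(Z)|\le Mh\}$ has mean length at most $4M^2h$. Call $z$ *bad* if its interval is longer than $M^3h$ for $\theta$ or $\theta'$, or if $f(z)>M$, or if $\|z\|>M$.

The expected number of edges of $G_\theta$ with a bad endpoint is at most $2wN\{\beta(M)+8/M\}$. By Markov's inequality, each of the two graphs has on average at most $J/M$ edges whose population ranks differ by more than $Mh$.

For any other common edge, one endpoint confines the other to a parallelogram of area at most $M^6h^2/|\sin(\theta-\theta')|$, at a place where $f\le M$. On average there are at most $N^2M^7h^2/|\sin(\theta-\theta')|$ such edges. Divide by $J$, and use the bound on $|\mathrm Er-\rho_N|$ from (a). ∎

The next lemma is the source of the universality.

**Lemma A.4.** For almost every $\theta$, the following hold along any sequence with $N\to\infty$ and $t\ne0$.

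(a) If $kt\to0$, then $1-\rho_N(\theta,\theta+t)\sim\Lambda|\tau(\theta+t)-\tau(\theta)|$.

(b) If $k|t|\to s_0\in(0,\infty)$, then $\limsup\rho_N(\theta,\theta+t)<1$.

**Proof.** *Velocities.* Use coordinates $z=(s,y)$ along $\mathbf u_\theta$ and $\mathbf u_{\theta+\pi/2}$. Polar coordinates around $z$ show that $Q_\theta(z)$ and $\tau(\theta)$ are absolutely continuous in $\theta$, with derivatives
$$v_\theta(z)=\int(y-y')f(s,y')\,dy',\qquad\kappa(\theta)=\iiint|y-y'|f(s,y)f(s,y')\,dy\,dy'\,ds.$$
Since $\int_0^\pi\mathrm E|v_\theta(Z)|\,d\theta\le1$, Lebesgue's differentiation theorem for $L^1(F)$-valued functions applies. For almost every $\theta$, we therefore have $\tau'(\theta)=\kappa(\theta)<\infty$ and
$$V_t:=\{Q_{\theta+t}(Z)-Q_\theta(Z)\}/t\to V:=v_\theta(Z)\quad\text{in }L^1.$$
Fix such a $\theta$, and take $t>0$; negative $t$ is treated in the same way.

Represent $Z$ by $Q=Q_\theta(Z)$ and an independent uniform variable $\omega$. Regard $V_t$ and $V$ as functions of $(Q,\omega)$, equal to zero outside the unit square. Translation is continuous in $L^1$, so
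$$V_t(Q+a,\omega)\to V(Q,\omega)\quad\text{in }L^1\text{ as }(a,t)\to0.\tag{A.2}$$
For independent $\omega_1,\omega_2$, the difference $W=V(Q,\omega_2)-V(Q,\omega_1)$ equals $(y_2-y_1)\int f(s,y)\,dy$. It is symmetric and atomless, and $\mathrm E|W|=\kappa(\theta)>0$.

*Regime (L).* Put $W_{a,t}=V_t(Q+a,\omega_2)-V_t(Q,\omega_1)$. Then
$$\Pr(|D_\theta|\le h<|D_{\theta+t}|)=\int_{-h}^h\Pr(Q+a\in[0,1],\ |a+tW_{a,t}|>h)\,da.$$
For exits above $h$, substitute $a=h-tb$. This gives
$$t\int_0^{2h/t}\Pr(Q+a\in[0,1],\ W_{a,t}>b)\,db.$$
By (A.2), the integrand tends to $\Pr(W>b)$. It is dominated by $2\Pr(|V_t|>b/2)$, which converges in $L^1(db)$. Exits below $-h$ are symmetric. Dividing by $2h-h^2$, we obtain, when $kt\to s_0\in[0,\infty)$,
$$1-\rho_N(\theta,\theta+t)\sim\tfrac12kt\,\mathrm E\min(|W|,2/s_0).$$
This proves both assertions in regime (L).

*Regime (R), part (a).* The upper bound follows from (1). Call a pair that swaps in $[\theta,\theta+t]$ *isolated* if its members take part in no other swap, and it has a neighbor on each side that takes part in no swap. Each isolated pair destroys two edges, and different isolated pairs destroy different edges. It thus suffices to show that $\{1,2\}$ swaps without being isolated with probability $o(t)$.

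Write $Q_i=Q_\theta(Z_i)$ and $d_i=t|V_t(Q_i,\omega_i)|$. A swap requires $|Q_1-Q_2|\le2\max(d_1,d_2)$. Hence swaps with $\max(d_1,d_2)>Bt$ have probability at most $8t\,\mathrm E(|V_t|;|V_t|>B)$. For large $B$ this is an arbitrarily small multiple of $t$.

For the remaining swaps, condition on $|Q_1-Q_2|\le2Bt$, which has probability at most $4Bt$. The conditional density of $Q_1$ is at most $2$, and the other points are unaffected. Choose $A_N\to\infty$ with $A_N=o(N)$ and $A_NNt\to0$. Each of the following has conditional probability tending to zero.

- Some $i\ge3$ has $|Q_i-Q_1|\le3Bt+d_i$, as a swap with $1$ or $2$ would require. The expected number of such $i$ is $O(Nt)$.
- Some swap among the other points has a member within $A_N/N$ of $Q_1$. The expected number of such swaps is $O(N^2t\cdot A_N/N)$.
- On one side of the pair, no other point lies within $A_N/N$ of $Q_1$.

Outside these events the pair is isolated, which proves (a).

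*Regime (R), part (b).* Consider three consecutive points with population ranks $Q<Q+a/N<Q+b/N$, where $b<\varepsilon$. The intensity of such triples in $(Q,a,b)$ is asymptotic to $Ne^{-b}$, and their $\omega$'s are independent.

By (A.2), their velocities converge in law to three exchangeable, almost surely distinct variables. For small $\varepsilon$, with probability at least $1/2$ the velocities differ pairwise by more than $2\varepsilon/s_0$ and the middle point does not have the median velocity. That point is then not between the other two at $\theta+t$, so one of the two edges is lost. Each edge belongs to at most two triples. Hence the expected fraction of lost edges is bounded away from zero. ∎

**A set of regular directions.** Fix $\varepsilon\in(0,1)$. There are a compact set $E\subset(0,\pi)$ with $\tau(E)\ge1-\varepsilon$ and constants $a,b\in(0,1)$ such that $\kappa\le1/b$ on $E$ and, for large $N$, $\theta\in E$ and $\theta'\in[0,\pi]$,
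$$\Big|\frac{1-\rho_N(\theta,\theta')}{\Lambda|\tau(\theta)-\tau(\theta')|}-1\Big|\le\varepsilon\quad\text{if }0<k|\theta-\theta'|\le a,\tag{A.3}$$
$$\rho_N(\theta,\theta')\le1-b\quad\text{if }k|\theta-\theta'|>a.\tag{A.4}$$
Indeed, by Lemma A.4(a), almost every $\theta$ satisfies (A.3) for some $a$ from some $N$ on. One choice of these constants works outside a set of small $\tau$-measure. For that $a$, the same reasoning gives (A.4), using Lemma A.4(b) when $k|\theta-\theta'|$ is bounded and Lemma A.3(c) when it tends to infinity. Inner regularity gives compactness.

**The bound $\liminf\Pr(T\le c_N)\ge e^{-x}$.** Only regime (L) remains. Let $\tau_+$ be the measure equal to $(1+\varepsilon)\tau$ on $E$ and to $16\tau$ elsewhere. Then
$$1-\rho_N(\theta,\theta')\le\Lambda\tau_+[\theta,\theta'].\tag{A.5}$$
For an interval of length at most $a/k$, apply (A.3) between its first and last points in $E$, and Lemma A.3(b) to the rest. The triangle inequality gives (A.5) for such intervals, and then for all intervals.

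Let $\Theta$ divide $[0,\pi]$ into $\lceil k\ell^4\rceil$ intervals of equal $\tau$-measure $p_N$. The proportion of pairs swapping in one interval is a U-statistic with mean $p_N$. By Hoeffding (1963, Section 5), it exceeds $2p_N$ with probability at most $\exp(-\lfloor N/2\rfloor p_N/3)$. Since $Np_N\ge\frac12\log^2N$, with probability tending to one every interval contains at most $2J/\ell^4$ swaps.

Lemmas A.1(b), A.2 and A.3(a) now replace $T$ by a Gaussian maximum with correlation $\rho_N$. By (A.5) and Slepian's inequality, this maximum is stochastically at most that of $S$ over $[0,(1+17\varepsilon)\Lambda]$. Apply (F1) and let $\varepsilon\to0$.

**The bound $\limsup\Pr(T\le c_N)\le e^{-x}$.** Let $\tau_-$ equal $(1-\varepsilon)\tau$ on $E$ and zero elsewhere. The map $\theta\mapsto\Lambda\tau_-[0,\theta]$ takes $E$ onto an interval of length at least $(1-\varepsilon)^2\Lambda$.

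Put $\gamma=b/4$. Condition (A) and Lemma A.3(c), with $M=k^{\gamma/8}$, give
$$\rho_N^*:=\sup\{\rho_N(\theta,\theta'):\theta,\theta'\in E,\ k|\theta-\theta'|>k^\gamma\}=o(1/\ell).$$
Choose $g_N\to0$ with $g_N\ge1/\ell$ and $\ell\rho_N^*/g_N^2\to0$. Let $\Theta\subset E$ contain one preimage of each multiple of $g_N/\ell$ in the interval above.

Use (F2), with threshold $c=c_N+\delta$, to compare the Gaussian vector with correlation $\rho_N$ on $\Theta$ to $S$ on this grid. Note that $e^{-c^2}\asymp1/(k^2\ell)$. The pairs fall into three classes.

- Pairs with $k|\theta-\theta'|\le a$ contribute nothing. By (A.3), their correlation is at most that of $S$.
- There are $O(k^{1+\gamma}\ell^4)$ pairs with $a<k|\theta-\theta'|\le k^\gamma$, since $\kappa\le1/b$ on $E$. By (A.4), each contributes $O(k^{-2/(2-b)})=O(k^{-1-b/2})$.
- The remaining pairs contribute at most $C(k\ell/g_N)^2\rho_N^*/(k^2\ell)=o(1)$.

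The total tends to zero. Since $T\ge\max_\Theta U$, Lemmas A.2 and A.3(a) and (F1) give
$$\limsup\Pr(T\le c_N)\le\exp\{-(1-\varepsilon)^2x\}.$$
Let $\varepsilon\to0$. Solving (2) with $x=e^{-y}$ gives the Gumbel form in (a). ∎

### Proof of Proposition 4.

Index the statistics by pairs $(j,\theta)$, with graphs $G^j_\theta$ having $J_j=2jm-1$ edges, and put
$$r\{(j,\theta),(l,\theta')\}=|G^j_\theta\cap G^l_{\theta'}|/\sqrt{J_jJ_l}.$$

Given the points, the labels are allocated uniformly and independently within groups. Apply Lemma A.1(a), the splitting and the coupling group by group. The mean $\mu$ in Step 1 of Lemma A.2 then depends on the group, but it remains $O(m^{-1/2})$. Step 2 uses only that the graphs have bounded degrees and a number of edges of order $m$. So Lemma A.1(b) holds at each analysis, and Lemma A.2 holds jointly for all analyses.

For $j<l$, we have $0\le r\le\sqrt{J_j/J_l}\le\sqrt{1-1/K}$. By (1) and nonnegativity, Slepian's inequality compares the joint Gaussian vector with $K$ independent copies of $S$. Uniformly in the points, this gives
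$$\Pr(T_j\le c_{j,m}\ \text{for all }j)\ge\exp\Big(-\sum x_j\Big)-o(1).$$

For the reverse inequality under (A), take $k=2Km$ and $\rho_N=\mathrm Er$. The proofs of Lemma A.3(a) and (c) apply also to two different analyses, with constants depending on $K$. Choose one set $E$ for all analyses, and decrease $b$ so that $\sqrt{1-1/K}\le1-b$.

Repeat the last comparison in the proof of Proposition 3, with one grid for each analysis and $K$ independent copies of $S$. All thresholds satisfy $e^{-c_{j,m}^2}\asymp1/(k^2\ell)$. A pair from different analyses is put in the second class if $k|\theta-\theta'|\le k^\gamma$, and in the third class otherwise. The same estimates hold, so the upper limit is at most $\exp(-\sum x_j)=1-\alpha$. ∎

### Proof of Proposition 5.

**Construction.** Fix $\gamma>0$. Take even integers $N_j$, with $N_1$ large and $\log N_{j+1}\ge(j+1)\log N_j$. Level $j\ge1$ consists of $L_j=\lceil10\gamma N_j/\log N_j\rceil$ discs of radius $N_j^{-10}$, centered in the unit square. Each carries mass $1/N_j$, spread uniformly. The remaining mass is uniform on one disc of radius $10^{-3}$, which forms level $0$. For large $N_1$, the diameters of all discs sum to less than $0.003$.

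Call the projection of a disc its *shadow*. Choose the centers so that, within level $j$:

1. the discs are disjoint, and in every direction at most one pair of shadows overlaps;
2. every strip of width $v$ meets at most $2vL_j+L_j^{2/3}$ discs.

Independent uniform centers have both properties with high probability. For the first, a union bound shows that with probability $1-o(1)$ all distances exceed $N_j^{-2}$, and no two connecting segments have directions within $N_j^{-7}$ of each other. The second follows from the Vapnik–Chervonenkis inequality for strips.

For large $j$, we have $f\le N_j^{20}$ outside the discs of levels above $j$. Those discs have total probability $O(1/\log N_{j+1})$. Considering $N_j^{20}\le M<N_{j+1}^{20}$ gives $\beta(M)=O(1/\log M)$.

**Persistent edges.** Let $N=N_j$. The number of level $j$ discs that generate exactly two observations is $\{e^{-1}/2+o_P(1)\}L_j$, and $e^{-1}/2>0.18$. Such a pair is adjacent in a projection unless another observation falls in the shadow of its disc. Uniformly in the direction, the number of level $j$ discs affected in this way is bounded as follows.

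- Lower levels affect at most $\{0.006+o(1)\}L_j$ discs, by property 2, because they contain only $N_j^{o(1)}$ discs.
- Level $j$ itself affects at most two discs.
- Higher levels generate $o_P(L_j)$ observations, each affecting at most two discs.

With probability tending to one, any two graphs $G_\theta$ therefore share more than $0.1L_j$ edges. Put $d=\gamma/\log N$. Together with (1), this gives
$$r(\theta,\theta')\ge d+(1-d)\Big(1-\frac{2s(\theta,\theta')}{(1-d)J}\Big)_+ .$$

**The limit.** Repeat the proof of the uniform bound in Proposition 3(b), now comparing with $\sqrt d\,\zeta_0+\sqrt{1-d}\,S$ on $[0,N/(1-d)]$. Here $\zeta_0$ is standard normal and independent of $S$. This is the strong dependence calculation of Mittal and Ylvisaker (1975). Given $\zeta_0$, the threshold $c'=(c_N-2\delta-\sqrt d\,\zeta_0)/\sqrt{1-d}$ satisfies
$$Nc'\varphi(c')\to x\exp(-\gamma+\sqrt{2\gamma}\,\zeta_0).$$
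By (F1) and dominated convergence, along $N=N_j$,
$$\liminf\Pr(T\le c_N)\ge\mathrm E\exp\{-x\exp(-\gamma+\sqrt{2\gamma}\,\zeta_0)\}.$$
The right side tends to $1$ as $\gamma\to\infty$, so a large $\gamma$ gives the required density. ∎
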